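# How Far Beyond the Pretraining Length Can In-Context Learning Stay Bayes Optimal?

Claude

*Autonomous unpublished manuscript*

## Abstract

A single linear attention layer pretrained on linear regression matches the Bayes error only up to a constant factor, and in general only near its pretraining context length. We determine how many pretraining tasks are needed to be Bayes optimal on longer contexts. We study the same layer looped to its fixed point, for tasks drawn from an unknown Gaussian prior. For every parameter value and in every dimension, we show that the excess risk at length $M$ is at most a constant times $M/N$ times the excess risk at length $N\le M$. We combine this with a dimension-free guarantee for the non-convex pretraining problem and a matching lower bound. For covariate eigenvalues $i^{-a}$ and a well-conditioned prior, one pass of preconditioned SGD over $T$ tasks of length $N$ keeps the model asymptotically Bayes optimal up to length $(TN^2)^{a/(2a+1)}$, ignoring logarithms. In the worst case over such priors, no architecture or pretraining method goes further.

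## 1 Introduction

A pretrained transformer can solve a new regression problem from the examples in its prompt. In experiments, this *in-context learning* (ICL) tracks the Bayes optimal predictor closely (Garg et al., 2022; Akyürek et al., 2023; Raventós et al., 2023).

Wu et al. (2024) gave a statistical account of this phenomenon for one linear attention layer. They showed that a dimension-free number of tasks suffices for pretraining. They also showed that the pretrained layer is within a constant factor of the Bayes error when the inference length $M$ is comparable to the pretraining length $N$. On much longer contexts its error stops improving, even with infinitely many tasks.

This leaves open whether short prompts can teach a model to use long ones optimally, and at what cost. The difficulty is partly statistical. A long context resolves directions that barely affect the loss on short prompts, and the model must learn the prior in those directions too.

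**Our contributions.** We loop the attention layer to its fixed point and let the prior covariance be unknown. Our first contribution is **a length transfer inequality** (Theorem 5.1). If $\Delta_n$ is the excess over the Bayes risk with $n$ examples in context, then every parameter $\Gamma$ with bounded signal-to-noise ratio satisfies
$$\Delta_M(\Gamma)\lesssim \frac MN\,\Delta_N(\Gamma),\qquad M\ge N\ge1 .$$
The constant does not depend on the dimension, the shape of the spectrum or of the prior, or how $\Gamma$ was obtained.

Our second contribution is **the minimax task complexity of length generalization** (Theorem 5.3). For eigenvalues $i^{-a}$ and well-conditioned priors, an error within a factor $1+\varepsilon$ of the Bayes error at length $M\ge N$, for small $\varepsilon$, takes
$$T=\tilde\Theta\Big(M^{1/a}\,(M/N)^2\,\varepsilon^{-\frac{2a+1}{2a-1}}\Big)$$
tasks. The lower bound holds for every learner. The upper bound is attained by one pass of preconditioned SGD on the non-convex next-token loss, and one pretrained model serves all $M$.

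The pretraining data enter this law only through $TN^2$, the order of the number of attended token pairs. At a fixed number of pairs, prompts with two examples are as useful as long prompts.

## 2 Related Work

**Task complexity of ICL.** Ahn et al. (2023) and Zhang et al. (2024) identified the optimal single linear attention layer. The closest work to ours is Wu et al. (2024), whose data model, signal-to-noise condition and three example spectra we adopt. Lu et al. (2024) derived learning curves for one layer in a proportional limit. Ching et al. (2026) bounded the number of tasks needed for minimax nonparametric rates at the pretraining length. We study the excess over the exact Bayes risk at lengths not seen in pretraining.

**Looped attention.** Our model is a mesa layer (von Oswald et al., 2023, 2025). Gatmiry et al. (2024) analyzed population gradient flow for looped linear attention, with noiseless labels and contexts much longer than the dimension. Bordelon et al. (2025) derived scaling laws for deep linear attention. Barnfield et al. (2026) proved asymptotic Bayes optimality for a deep cross-attention model with scalar parameters. Goel et al. (2026) used preconditioning to prove global convergence for softmax attention. None of these gives a tradeoff between tasks and length extrapolation.

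**Learning a Gaussian prior.** Prediction with a wrong Gaussian prior was studied by Stein (1988) and Sollich (2001). Jin et al. (2024) estimated a prior covariance from many regression tasks, with consistency when $T\gg d^2$ unless the covariance is sparse.

**Borrowed tools.** Our gradient formula is a squared-loss relative of the linear score equations of Anderson (1973). The pretraining rule is a recursive prediction error method (Ljung and Söderström, 1983), which we analyze with the log-determinant potential of Hazan et al. (2007).

## 3 Preliminaries

**Linear regression with an unknown Gaussian prior.**

**Assumption 1 (Prompts).** A prompt is generated from independent variables
$$\beta\sim\mathcal N(0,\Sigma),\qquad x_i\sim\mathcal N(0,H),\qquad \epsilon_i\sim\mathcal N(0,1),$$
with labels $y_i=\beta^\top x_i+\epsilon_i$. The $d\times d$ matrices $H\succ0$ and $\Sigma$ are unknown. They satisfy $\operatorname{tr}H\le\rho$ and $bI\preceq\Sigma\preceq I$ for given $\rho\ge1$ and $b\in[0,1]$.

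The unit noise and the bound $\Sigma\preceq I$ fix the scales of $y$ and $x$. The case $b=0$ allows singular priors. The case $\Sigma=I$ is the setting of Wu et al. (2024) with bounded signal-to-noise ratio.

We work in the eigenbasis of $H$, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ and $\lambda_i=0$ for $i>d$. Put $k_n:=\sum_i\min\{1,n\lambda_i\}$. Constants in $\lesssim$ and $\asymp$ may depend on $\rho$ and on the exponent $a$ of a polynomial spectrum. A tilde, as in $\tilde O$, hides powers of $\log(2NT)$.

**A looped linear attention model.** Let $X\in\mathbb R^{n\times d}$ and $\mathbf y\in\mathbb R^n$ hold the first $n$ examples, and let $x=x_{n+1}$ be the query. With key-query matrix $\Gamma\succeq0$, the model starts from $h=x$, repeats
$$h\leftarrow(1-s)h+s\Big(x-\sum_{i\le n}x_i\,x_i^\top\Gamma h\Big),$$
and outputs $\sum_{i\le n}y_i\,x_i^\top\Gamma h$. With no repetitions, this is the single-layer model up to normalization.

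Let $C:=I+X\Gamma X^\top$. For $0<s\le1/\|C\|$, the state converges to $\tilde x:=(I+X^\top X\Gamma)^{-1}x$. We study the limiting predictor
$$f_n(\Gamma):=\mathbf y^\top X\Gamma\tilde x=x^\top\Gamma X^\top C^{-1}\mathbf y. \tag{1}$$
For $\Gamma=W^\top W$, it is the mesa layer with keys and queries $Wx_i$, a unit regularizer and no forgetting.

**ICL risk.** The Bayes predictor is $f_n(\Sigma)$. Its error and the excess risk of a predictor $\hat y$ are
$$\mathcal B_n:=\mathbb E\big(f_n(\Sigma)-\beta^\top x\big)^2,\qquad \Delta_n(\hat y):=\mathbb E\big(\hat y-f_n(\Sigma)\big)^2 .$$
Thus $\mathbb E(\hat y-y_{n+1})^2=1+\mathcal B_n+\Delta_n(\hat y)$. We call a predictor *asymptotically Bayes optimal* when $\Delta_n/\mathcal B_n\to0$, and write $\Delta_n(\Gamma)$ for $\Delta_n(f_n(\Gamma))$.

The risk is not convex in $\Gamma$. It is governed instead by the following positive semidefinite (PSD) form on symmetric matrices:
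$$q_n(U,V;\Gamma):=\tilde x^\top UX^\top C^{-1}XV\tilde x,\qquad Q_n(U;\Gamma):=\mathbb E\,q_n(U,U;\Gamma).$$

**Proposition 3.1 (ICL risk).** *Let $\Gamma,\Sigma\succeq0$, $U=\Gamma-\Sigma$ and $n\ge1$.*

1. *Given the covariates, the derivative of $\frac12(f_n(\Gamma)-y_{n+1})^2$ in a symmetric direction $V$ has mean $q_n(V,U;\Gamma)$.*
2. *With $C_*:=I+X\Sigma X^\top$,*
$$\Delta_n(\Gamma)=\mathbb E\big\|C_*^{-1/2}XU\tilde x\big\|^2=2\int_0^1s\,Q_n(U;\Sigma+sU)\,ds. \tag{2}$$
3. *Under Assumption 1 with $b=1/2$, we have $\mathcal B_n\asymp k_n/n$. Moreover, $\Delta_n(\Gamma)\le8\mathcal B_n$ whenever $I/2\preceq\Gamma\preceq2I$.*

The proof is in Appendix A.

## 4 The Task Complexity of Pretraining a Looped Attention Model

**Pretraining dataset.** We observe $T$ independent prompts, each with $N+1$ examples and its own $\beta$. The loss on a prompt is the next-token loss
$$\ell(\Gamma)=\frac12\sum_{n=1}^N\big(f_n(\Gamma)-y_{n+1}\big)^2 .$$

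**Pretraining rule.** Set
$$\mathcal K:=\{\Gamma:bI\preceq\Gamma\preceq2I\},\qquad \nu:=1+104\rho\log(2NT),\qquad \kappa:=\min\{2/b,\ (N+1)\nu\}.$$
Let $g_t$ be the gradient of the $t$-th loss at $\Gamma_{t-1}$, taken in the space of symmetric matrices. On that space, define the operator $\mathcal G_t$ by
$$\langle U,\mathcal G_tV\rangle=\sum_{n=1}^Nq_n(U,V;\Gamma_{t-1}).$$
This is the Gauss–Newton matrix averaged over labels drawn from the model's own prior. It uses only $\Gamma_{t-1}$ and the covariates of prompt $t$.

We skip the rare prompts in which some $1+2\|x_i\|^2$ exceeds $\nu$, by setting $g_t=0$ and $\mathcal G_t=0$. Starting from $\Gamma_0=bI$, we iterate
$$\mathcal A_t=\kappa^2\nu r\,\mathrm{Id}+\theta\sum_{s\le t}\mathcal G_s,\qquad \Gamma_t=\Pi_{\mathcal K}^{\mathcal A_t}\big(\Gamma_{t-1}-\mathcal A_t^{-1}g_t\big). \tag{3}$$
Here $r\ge1$ is a hyperparameter, and the projection is in the norm $\|U\|_{\mathcal A}^2=\langle U,\mathcal AU\rangle$. The choice $\theta=0$ gives plain projected SGD, and $\theta=1$ gives preconditioned SGD. The output $\hat\Gamma$ is drawn uniformly from $\Gamma_0,\dots,\Gamma_{T-1}$.

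**Theorem 4.1 (Pretraining the looped model).** *Suppose Assumption 1 holds. Let $1\le m\le\bar m$ be any integers with $\sum_{i>\bar m}\lambda_i\le\sum_{m<i\le\bar m}\lambda_i$. Then*
$$\frac1{N^2}\sum_{n=1}^N\mathbb E\Delta_n(\hat\Gamma)\lesssim\kappa\nu\sum_{i>m}\lambda_i^2+\kappa^3\nu\,\frac{r\bar m+D_{\rm eff}}{TN^2},$$
*where*
$$D_{\rm eff}:=\begin{cases}\sum_{i,j}\log\big(1+TN^2\lambda_i\lambda_j/r\big),&\theta=1,\\[2pt] Tk_N^2/r,&\theta=0.\end{cases}$$

The proof is in Appendix B. The first term accounts for directions too weak to be learned, and the second is the estimation error in the others. The ambient dimension does not appear, and $\Sigma$ need not commute with $H$.

## 5 In-Context Learning Beyond the Pretraining Length

**Length transfer.** Theorem 4.1 concerns only the lengths seen in pretraining. The next theorem carries any such guarantee to all longer contexts.

**Theorem 5.1 (Length transfer).** *There is an absolute constant $c$ with the following property. Let $H\succ0$ and $\Gamma,\Sigma\succeq0$ be arbitrary, and put $S=\max\{\operatorname{tr}(H\Gamma),\operatorname{tr}(H\Sigma)\}$. For all $M\ge N\ge1$,*
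$$\Delta_M(\Gamma)\le c\,(1+S)^6\,\frac MN\,\Delta_N(\Gamma).$$

The proof is in Appendix C. The factor $M/N$ cannot be improved. For $d=1$, $H=1$ and $\Sigma=0$, we have $\Delta_n(\Gamma)/\Gamma^2\to n$ as $\Gamma\to0$.

Summing $n\Delta_M\lesssim M\Delta_n$ over $n\le N$ and applying Theorem 4.1 gives, for every spectrum and every $M\ge N$,
$$\mathbb E\Delta_M(\hat\Gamma)\lesssim\kappa^3\nu\,M\Big(\sum_{i>m}\lambda_i^2+\frac{r\bar m+D_{\rm eff}}{TN^2}\Big). \tag{4}$$

**A limit for every learner.** A *learner* is any possibly randomized map from the pretraining data and an inference prompt to a prediction $\hat y$. It may know $H$ and $M$. Define
$$\Delta^{\rm minimax}_M:=\inf_{\text{learner}}\ \sup_{I/2\preceq\Sigma\preceq I}\mathbb E\Delta_M(\hat y).$$

**Theorem 5.2 (Lower bound).** *There is an absolute constant $m_0$ with the following property. Suppose $\operatorname{tr}H\le\rho$, and $H$ has $m\ge m_0$ eigenvalues in $[c_1\lambda,\lambda]$, where $c_1>0$ and $M\lambda\le1$. Then*
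$$\Delta^{\rm minimax}_M\gtrsim M\min\Big\{m\lambda^2,\ \frac{m^2}{TN^2}\Big\},$$
*with a constant depending only on $c_1$ and $\rho$.*

The proof is in Appendix D.

**The horizon of Bayes optimality.** For a polynomial spectrum, the two bounds meet at every $T$, $N$ and $M\ge N$.

**Theorem 5.3 (Minimax law for length generalization).** *Let $\lambda_i=i^{-a}$ for $i\le d$, where $a>1$, and let $b=1/2$. Define*
$$M_*:=(TN^2)^{\frac a{2a+1}},\qquad \varepsilon_M:=\min\big\{1,\ (M/M_*)^{2-1/a}\big\}.$$

1. *Run (3) with $\theta=1$ and $r=\lceil M_*^{1/a}\rceil$. For every $d$ and every $M\ge N$,*
$$\mathbb E\Delta_M(\hat\Gamma)\lesssim\log^2(2NT)\;M^{1/a-1}\varepsilon_M .$$
2. *If $d\ge c\max\{M,M_*\}^{1/a}$ for a large absolute constant $c$, then*
$$\mathcal B_M\asymp M^{1/a-1},\qquad \Delta_M^{\rm minimax}\gtrsim M^{1/a-1}\varepsilon_M .$$

Up to logarithms, $\varepsilon_M$ is therefore the optimal excess risk relative to the Bayes error. It vanishes for $M\ll M_*$ and is of constant order for $M\gtrsim M_*$. Solving $\varepsilon_M=\varepsilon$ for $T$ gives the task complexity stated in the introduction.

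For comparison, Theorem 5.3 of Wu et al. (2024) shows that the optimally pretrained single layer has error of order $N^{1/a-1}$ when $M\gg N$. This exceeds the Bayes error by a factor $(M/N)^{1-1/a}$.

At $M=N$, their polynomial-spectrum example assumes $T\gg N^3$, whereas $\tilde O(N^{1/a})$ tasks suffice here for any fixed $\varepsilon$. The prompts are the same, but we use a different model and all $N$ prediction positions.

**Corollary 5.4 (Further examples).** *Let $M\ge N$. Unless stated otherwise, take $b=1/2$ and $\theta=1$. Each claim holds for a suitable $r$ that does not depend on $M$.*

1. ***The uniform spectrum.*** *Let $\lambda_i=1/d$, $d\ge\max\{M,m_0\}$ and $TN^2\ge d^3$. Then $\Delta^{\rm minimax}_M=\tilde\Theta\big(Md^2/(TN^2)\big)$, and (3) attains this rate.*
2. ***The exponential spectrum.*** *Let $\lambda_i=2^{-i}$, with $d$ large enough, and let $M\le N\sqrt T$. Then $\Delta^{\rm minimax}_M=\tilde\Theta\big(M/(TN^2)\big)$, and (3) attains this rate.*
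3. ***Plain SGD.*** *Let $\lambda_i=i^{-a}$, $\theta=0$ and $T\ge N^{1/a}$. The upper bound of Theorem 5.3 holds with $M_*$ replaced by $N(T/N^{1/a})^{a/(4a-1)}$.*
4. ***Arbitrary priors.*** *Let $\lambda_i=i^{-a}$, $b=0$ and $M\le M_*$. For every $0\preceq\Sigma\preceq I$, we have $\mathbb E\Delta_M(\hat\Gamma)=\tilde O(N^3M^{1/a-1}\varepsilon_M)$. For bounded $N$ and large $d$, this is minimax optimal up to logarithms.*

Theorem 5.3 and Corollary 5.4 are proved in Appendix E.

## 6 Technique Overview

We explain the proof of Theorem 5.1. By (2), it suffices to compare the quadratic forms $Q_M$ and $Q_N$ at a common parameter.

A natural attempt is to bound the parameter error by the loss at length $N$, and then propagate that error. This fails in high dimension. Many weak coordinates together act like extra label noise, which the model can offset by rescaling $\Gamma$. Some large parameter errors are therefore almost invisible in the loss.

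**Key idea 1: a shared prefix.** We condition the short and the long prompt on the same first $N-1$ examples. What remains is a new regression problem, in which $\Gamma$ is replaced by a posterior covariance $A$ and the parameter error by a residual error $V$. These random matrices are common to both prompts, so we never need to approximate them.

**Key idea 2: removing the invisible direction.** In whitened coordinates, set
$$V_0=V-\frac{\operatorname{tr}V}{1+\operatorname{tr}A}\,A.$$
One further example detects $V_0$, as a projection onto linear functions of that example shows. Exchangeability then gives $Q_N\gtrsim N\,\mathbb E\|V_0\|_F^2$.

In the long prompt, the same correction exactly centers the diagonal of the error Gram matrix. The later examples then contribute only $O(M)\,\mathbb E\|V_0\|_F^2$, which gives the factor $M/N$.

## 7 Conclusion

For Gaussian linear regression, additional pretraining tasks extend the range of context lengths over which ICL is Bayes optimal. We found the optimal rate of this extension and showed that looped linear attention attains it.

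Our analysis uses Gaussian covariates, a bounded signal-to-noise ratio and the exact fixed point of the loop. We have not shown that plain SGD attains the optimal horizon. For singular priors, the optimal dependence on $N$ also remains open.

## A Population ICL Risk

**Lemma A.1 (Gaussian facts).**

1. *Let $Y$ be a sum of squares of polynomials of degree at most $4$ in jointly Gaussian variables. For any random variable $w>0$,*
$$\mathbb EY\le81\,\|w\|_{L^2}\,\mathbb E[Y/w].$$
2. *If $Z\in\mathbb R^{n\times d}$ has independent standard Gaussian entries and $V$ is symmetric, then*
$$\mathbb E\|ZVZ^\top-(\operatorname{tr}V)I\|_F^2=n(n+1)\|V\|_F^2 .$$

*Proof.* Gaussian hypercontractivity states that $\|p\|_{L^4}\le3^{k/2}\|p\|_{L^2}$ for a polynomial $p$ of degree at most $k$ (Janson, 1997, Chapter 5). Hence $\|Y\|_{L^2}\le81\,\mathbb EY$. Two applications of Cauchy–Schwarz give
$$(\mathbb EY)^2\le\mathbb E[Y/w]\,\mathbb E[Yw]\le\mathbb E[Y/w]\,\|Y\|_{L^2}\|w\|_{L^2},$$
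which proves the first claim. For the second, each off-diagonal entry has second moment $\|V\|_F^2$, and each diagonal entry has twice that. ∎

We often use the first claim with $w=v^k$, where $1\le v\le1+z^\top Az$, $A\succeq0$ and $z$ is standard Gaussian. Minkowski's inequality then gives $\|w\|_{L^2}\le c_k(1+\operatorname{tr}A)^k$.

**Schur complement identities.** Let $\mathbf a:=C^{-1}X\Gamma x$, so that $f_n(\Gamma)=\mathbf a^\top\mathbf y$. The Woodbury formula gives
$$\tilde x=x-X^\top\mathbf a,\qquad \mathbf a=X\Gamma\tilde x. \tag{5}$$
Append $x^\top$ to $X$ to form $\bar X$, and let $\bar C=I+\bar X\Gamma\bar X^\top$. The Schur complement of $C$ in $\bar C$ is
$$v=1+x^\top\Gamma\tilde x=1+\|\mathbf a\|^2+\tilde x^\top\Gamma\tilde x\in[1,\ 1+x^\top\Gamma x]. \tag{6}$$
The last column of $\bar C^{-1}$ is $(-\mathbf a;1)/v$. Therefore
$$\bar X^\top\bar C^{-1}e_{n+1}=\tilde x/v. \tag{7}$$

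*Proof of Proposition 3.1.* By (1), the derivative of $f_n$ in direction $V$ is $\tilde x^\top VX^\top C^{-1}\mathbf y$. By (5), the residual $\eta=y_{n+1}-\mathbf a^\top\mathbf y$ satisfies
$$\mathbb E[\eta\,\mathbf y\mid X,x]=X\Sigma x-C_*\mathbf a=X\Sigma\tilde x-\mathbf a=-XU\tilde x. \tag{8}$$
This proves the first claim.

Let $\mathbf a_*=C_*^{-1}X\Sigma x$. Then (8) reads
$$\mathbf a-\mathbf a_*=C_*^{-1}XU\tilde x. \tag{9}$$
Given the covariates, the excess risk is $(\mathbf a-\mathbf a_*)^\top C_*(\mathbf a-\mathbf a_*)$. This proves the first equality in (2). For the second, integrate the first claim along $\Sigma+sU$ with the covariates fixed, and then take expectations.

For the third claim, we have $\mathcal B_n=\mathbb E\,x^\top(\Sigma^{-1}+X^\top X)^{-1}x$. Operator convexity of the inverse gives
$$\mathcal B_n\ge\operatorname{tr}\big(H(2I+nH)^{-1}\big)\gtrsim k_n/n .$$
For the upper bound, let $v$ be as in (6) with $\Gamma=I$. Lemma A.1, applied given $X$, and exchangeability give
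$$\mathcal B_n\le\mathbb E(v-1)\lesssim\mathbb E\Big(1-\frac1v\Big)=\frac{\mathbb E\operatorname{tr}\big(\bar X^\top\bar X(I+\bar X^\top\bar X)^{-1}\big)}{n+1}\le\frac{k_{n+1}}{n+1}\le\frac{k_n}n .$$
Here we bounded the $i$-th diagonal entry by $\min\{1,\|\bar Xe_i\|^2\}$.

Finally, let $I/2\preceq\Gamma\preceq2I$, so that $\Sigma\preceq2\Gamma$ and $\Gamma\preceq4\Sigma$. By (6), the conditional second moment of $f_n(\Gamma)-\beta^\top x$ is
$$\|\mathbf a\|^2+\tilde x^\top\Sigma\tilde x\le2x^\top(\Gamma^{-1}+X^\top X)^{-1}x\le8x^\top(\Sigma^{-1}+X^\top X)^{-1}x .$$
Taking expectations gives $\Delta_n(\Gamma)\le8\mathcal B_n$. ∎

## B The Task Complexity of Pretraining

### B.1 Some Operator Bounds

Fix $\Gamma\in\mathcal K$ and a prompt that is not skipped, with covariates $\bar X\in\mathbb R^{(N+1)\times d}$ and labels $\bar{\mathbf y}$. Let $\bar C=I+\bar X\Gamma\bar X^\top$ and $\bar C_*=I+\bar X\Sigma\bar X^\top$. Both lie between $I$ and $(N+1)\nu I$. Together with the bounds on $\Gamma$ and $\Sigma$, this gives
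$$\bar C\preceq\kappa\bar C_*,\qquad \bar C_*\preceq\kappa\bar C,\qquad \bar X\bar X^\top\preceq\kappa\bar C. \tag{10}$$
Let $\bar C=LL^\top$ be the Cholesky factorization, and set $\Phi=L^{-1}\bar X$. Then $\|L^{-1}\|\le1$ and $\|\Phi\|^2\le\kappa$.

**Lemma B.1.** *Given the covariates, the gradient $g$ and the operator $\mathcal G$ at $\Gamma$ satisfy*
$$\mathbb Eg=\mathcal G(\Gamma-\Sigma),\qquad \operatorname{Cov}(g)\preceq\kappa^2\nu\,\mathcal G,\qquad \|\mathcal G\|\le\frac{\kappa^2\nu}2,$$
$$\|V\|_{\mathcal G}^2\le\frac\nu2\|\bar XV\bar X^\top\|_F^2,\qquad \operatorname{tr}\mathcal G\le\frac\nu2\|\Phi\|_F^4 .$$

*Proof.* The mean is given by Proposition 3.1.

Let $\mathbf a_j,\tilde x_j,v_j$ be the quantities of Appendix A for query $x_j$ and the preceding examples. Then $v_j\le\nu$, and row $j$ of $L^{-1}$ is $(-\mathbf a_j^\top,1,0,\dots,0)/\sqrt{v_j}$. Hence $\Phi$ has rows $\phi_j=\tilde x_j/\sqrt{v_j}$. With $\xi=L^{-1}\bar{\mathbf y}$, the $j$-th residual is $\sqrt{v_j}\,\xi_j$.

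For the context preceding $x_j$, we have $X^\top C^{-1}\mathbf y=\sum_{i<j}\phi_i\xi_i$ and $X^\top C^{-1}X=\sum_{i<j}\phi_i\phi_i^\top$. Consequently,
$$\langle g,V\rangle=-\sum_{i<j}v_j\,\xi_i\xi_j\,\phi_i^\top V\phi_j,\qquad \|V\|_{\mathcal G}^2=\sum_{i<j}v_j(\phi_i^\top V\phi_j)^2\le\frac\nu2\|\Phi V\Phi^\top\|_F^2 .$$
The second formula gives the three bounds on $\mathcal G$.

For the covariance, write $\langle g,V\rangle=-\frac12\xi^\top\Omega\xi$. Here $\Omega$ is symmetric with zero diagonal and $\Omega_{ij}=v_j\phi_i^\top V\phi_j$ for $i<j$. The vector $\xi$ is centered Gaussian, and by (10) its covariance $R$ satisfies $R\preceq\kappa I$. Thus
$$\operatorname{Var}\langle g,V\rangle=\tfrac12\operatorname{tr}(\Omega R\Omega R)\le\tfrac12\kappa^2\|\Omega\|_F^2\le\kappa^2\nu\|V\|_{\mathcal G}^2 . \qquad ∎$$

### B.2 A Trace-Matched Comparator

The distance $\|\Sigma-\Gamma_0\|_F$ may grow with $d$. We therefore compare the iterates with a low-rank perturbation of $\Gamma_0$ that has the correct total signal variance.

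**Lemma B.2.** *There is $\Gamma^\circ\in\mathcal K$ such that $\|\Gamma^\circ-bI\|_F^2\le4\bar m$ and, for every $t$,*
$$\mathbb E\|\Gamma^\circ-\Sigma\|_{\mathcal G_t}^2\le3\nu N^2\sum_{i>m}\lambda_i^2 .$$

*Proof.* We may cap $m$ and $\bar m$ at $d$. Let $P=\Sigma-bI$, and let $\Pi$ be the orthogonal projection onto $P^{1/2}\operatorname{span}(e_1,\dots,e_{\bar m})$. Put $P^\circ=P^{1/2}\Pi P^{1/2}$. Then $P^\circ$ has rank at most $\bar m$ and $0\preceq P^\circ\preceq P\preceq I$. Also, $P-P^\circ$ annihilates $e_1,\dots,e_{\bar m}$. Hence
$$0\le\operatorname{tr}\big(H(P-P^\circ)\big)\le\sum_{i>\bar m}\lambda_i\le\sum_{m<i\le\bar m}\lambda_i .$$
Let $I_{m:\bar m}$ project onto the coordinates $m<i\le\bar m$. Choose $u\in[0,1]$ with $u\operatorname{tr}(HI_{m:\bar m})=\operatorname{tr}(H(P-P^\circ))$, and set
$$\Gamma^\circ=bI+P^\circ+uI_{m:\bar m}.$$
Then $\Gamma^\circ\in\mathcal K$ and $\|\Gamma^\circ-bI\|_F\le2\sqrt{\bar m}$.

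The matrix $U^\circ=\Gamma^\circ-\Sigma$ is supported on indices above $m$. It satisfies $\|U^\circ\|\le1$ and $\operatorname{tr}(HU^\circ)=0$. Since $2\lambda_i\lambda_j\le\lambda_i^2+\lambda_j^2$,
$$\|H^{1/2}U^\circ H^{1/2}\|_F^2\le\sum_i\lambda_i^2\sum_j(U_{ij}^\circ)^2\le\sum_{i>m}\lambda_i^2 .$$
The claim now follows from Lemma B.1, the second part of Lemma A.1, and $(N+1)(N+2)\le6N^2$. ∎

### B.3 Proof of Theorem 4.1

**One step.** Write $\alpha=\kappa^2\nu r$, $U_t=\Gamma_{t-1}-\Sigma$ and $V_t=\Gamma_{t-1}-\Gamma^\circ$. The projection does not increase the distance to $\Gamma^\circ$, so
$$\|V_{t+1}\|_{\mathcal A_t}^2\le\|V_t\|_{\mathcal A_{t-1}}^2+\theta\|V_t\|_{\mathcal G_t}^2-2\langle g_t,V_t\rangle+\|g_t\|_{\mathcal A_t^{-1}}^2 .$$
Condition on the past and on the covariates of prompt $t$. This fixes $\mathcal A_t$, and Lemma B.1 gives
$$-2\,\mathbb E\langle g_t,V_t\rangle=\|U^\circ\|_{\mathcal G_t}^2-\|U_t\|_{\mathcal G_t}^2-\|V_t\|_{\mathcal G_t}^2,$$
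$$\mathbb E\|g_t\|_{\mathcal A_t^{-1}}^2\le\frac{\|\mathcal G_t\|}\alpha\|U_t\|_{\mathcal G_t}^2+\kappa^2\nu\operatorname{tr}(\mathcal A_t^{-1}\mathcal G_t).$$
Both statements hold trivially on skipped prompts. Since $\theta\le1$ and $\|\mathcal G_t\|\le\alpha/2$, summing over $t$ and using Lemma B.2 yields
$$\frac12\sum_t\mathbb E\|U_t\|_{\mathcal G_t}^2\le4\alpha\bar m+3\nu TN^2\sum_{i>m}\lambda_i^2+\kappa^2\nu\,\mathbb E\sum_t\operatorname{tr}(\mathcal A_t^{-1}\mathcal G_t). \tag{11}$$

**The effective dimension.** We show that the last expectation in (11) is $O(D_{\rm eff})$.

Let $\theta=1$. Concavity of $\log\det$ gives
$$\operatorname{tr}(\mathcal A_t^{-1}\mathcal G_t)\le\log\det\mathcal A_t-\log\det\mathcal A_{t-1}.$$
Let $(E_{ij})_{i\le j}$ be the standard orthonormal basis of symmetric matrices. By Lemma B.1,
$$\mathbb E\|E_{ij}\|_{\mathcal G_t}^2\le\nu\,\mathbb E\|\bar Xe_i\|^2\|\bar Xe_j\|^2\le12\nu N^2\lambda_i\lambda_j .$$
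The inequalities of Hadamard and Jensen now give
$$\mathbb E\log\det(\mathcal A_T/\alpha)\le\sum_{i\le j}\log\big(1+12TN^2\lambda_i\lambda_j/r\big)\le12D_{\rm eff}.$$

Let $\theta=0$. On a prompt that is not skipped, $\|\Phi\|_F^2\le\sum_i\min\{\kappa,\|\bar Xe_i\|^2\}$. By Minkowski's inequality, this sum has $L^2$ norm $O(\kappa k_N)$. Hence $\mathbb E\operatorname{tr}\mathcal G_t/\alpha\lesssim k_N^2/r$, as required.

**From the quadratic form to the risk.** The iterate $\Gamma_{t-1}$ is independent of prompt $t$, so we may evaluate the first expression in (2) on that prompt. If the prompt is not skipped, (10) bounds the sum of the $N$ integrands by $\kappa\|U_t\|_{\mathcal G_t}^2$.

On any prompt, (5) bounds this sum by $O\big(N(1+\|\bar X\|_F^2)^4\big)$, which has $L^2$ norm $O(N^5)$. Jensen's inequality gives $\mathbb E\exp(\|x\|^2/(4\rho))\le\sqrt2$, so a prompt is skipped with probability $O((NT)^{-12})$. By Cauchy–Schwarz,
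$$\sum_{n=1}^N\mathbb E\Delta_n(\Gamma_{t-1})\le\kappa\,\mathbb E\|U_t\|_{\mathcal G_t}^2+O(1/T).$$
Averaging over $t$ and applying (11) proves the theorem. ∎

## C Length Transfer

*Proof of Theorem 5.1.* We show that for every $\Gamma\succeq0$ with $\operatorname{tr}(H\Gamma)\le S$ and every symmetric $U$,
$$Q_M(U;\Gamma)\le c(1+S)^6\,\frac MN\,Q_N(U;\Gamma). \tag{12}$$
Every point of the segment in (2) satisfies this trace bound, so (12) implies the theorem. All constants in this appendix are absolute.

The form $q_n$ is unchanged if the covariates are whitened and $\Gamma,U$ are conjugated by $H^{1/2}$. We may therefore assume $H=I$. We abbreviate $q_n=q_n(U,U;\Gamma)$ and $Q_n=\mathbb Eq_n$.

**Conditioning on a prefix.** Let $X_0$ hold the first $N-1$ covariates; it is empty if $N=1$. Put $C_0=I+X_0\Gamma X_0^\top$ and
$$B=(I+X_0^\top X_0\Gamma)^{-1},\qquad A=\Gamma B,\qquad V=B^\top UB,\qquad D=C_0^{-1/2}X_0UB .$$
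The matrix $A=\Gamma-\Gamma X_0^\top C_0^{-1}X_0\Gamma$ is symmetric, and $0\preceq A\preceq\Gamma$. Define
$$\tau=\frac{\operatorname{tr}V}{1+\operatorname{tr}A},\qquad V_0=V-\tau A,\qquad\text{so that}\qquad\operatorname{tr}V_0=\tau. \tag{13}$$

Consider a context $X=[X_0;Z]$ with $n$ rows and a query $x$. Let $C_Z=I+ZAZ^\top$ and $x'=(I+Z^\top ZA)^{-1}x$. The factorization
$$I+X^\top X\Gamma=(I+Z^\top ZA)B^{-1}$$
shows that $\tilde x=Bx'$. The Schur complement of $C_0$ in $C$ is $C_Z$, and block inversion gives
$$X^\top C^{-1}X=X_0^\top C_0^{-1}X_0+BZ^\top C_Z^{-1}ZB^\top .$$
Therefore
$$q_n=\|Dx'\|^2+\|C_Z^{-1/2}ZVx'\|^2. \tag{14}$$

**A lower bound at length $N$.** Here $Z$ is a single row $z^\top$. With $v=1+z^\top Az$, the vector
$$p:=vx'=(vI-zz^\top A)x$$
is a polynomial in $(z,x)$ of degree at most three. Let $\mathbb E_0$ denote expectation given $X_0$.

We have $\mathbb E_0(vI-zz^\top A)=(1+\operatorname{tr}A)I-A\succeq I$. Jensen's inequality gives
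$$\mathbb E_0\|Dp\|^2=\mathbb E_0\|D(vI-zz^\top A)\|_F^2\ge\|D\|_F^2 .$$
By (14), $q_N\ge\|Dp\|^2/v^2$. Lemma A.1 then yields
$$\mathbb E\|D\|_F^2\lesssim(1+S)^2Q_N. \tag{15}$$

Next, write $z^\top Vp=x^\top\psi(z)$, where $\psi(z)=vVz-(z^\top Vz)Az$. For a symmetric matrix $K$, we have $\mathbb E[(z^\top Kz)zz^\top]=(\operatorname{tr}K)I+2K$. Hence
$$\mathbb E_0[\psi(z)z^\top]=(1+\operatorname{tr}A)V_0+2(VA-AV).$$
The first summand is symmetric and the second is antisymmetric, so they are orthogonal. By Bessel's inequality,
$$\mathbb E_0(z^\top Vp)^2=\mathbb E_0\|\psi(z)\|^2\ge\big\|\mathbb E_0[\psi(z)z^\top]\big\|_F^2\ge\|V_0\|_F^2. \tag{16}$$

To gain a factor of $N$, use $C\succeq I$ to write
$$q_N\ge\|C^{-1}XU\tilde x\|^2=\sum_{i=1}^N\big(e_i^\top C^{-1}XU\tilde x\big)^2 .$$
The $N$ terms have the same law, because $\tilde x$ is invariant under permutations of the context. Applying (7) with $z$ as the query gives $X^\top C^{-1}e_N=Bz/v$. So the last term equals $(z^\top Vp)^2/v^4$. Lemma A.1 and (16) yield
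$$N\,\mathbb E\|V_0\|_F^2\lesssim(1+S)^4Q_N. \tag{17}$$

**An upper bound at length $M$.** Now $Z$ has $M-N+1$ rows. Append $x^\top$ to obtain $\bar Z$, which has $l=M-N+2$ independent standard Gaussian rows. Let $\bar C_Z=I+\bar ZA\bar Z^\top$, and let $\bar v\in[1,1+x^\top Ax]$ be the Schur complement of $C_Z$ in it. Identity (7), with $A$ in place of $\Gamma$, gives
$$x'/\bar v=\bar Z^\top\bar C_Z^{-1}e_l .$$
Thus $ZVx'/\bar v$ consists of the first $l-1$ coordinates of $\bar ZV\bar Z^\top\bar C_Z^{-1}e_l$.

Subtracting $\tau e_l$ does not change those coordinates. They are therefore also the first $l-1$ coordinates of $Y\bar C_Z^{-1}e_l$, where, by (13),
$$Y:=\bar ZV\bar Z^\top-\tau\bar C_Z=\bar ZV_0\bar Z^\top-(\operatorname{tr}V_0)I .$$
From (14) and $C_Z\succeq I$, we obtain
$$q_M/\bar v^2\le\|D\bar Z^\top\bar C_Z^{-1}e_l\|^2+\|Y\bar C_Z^{-1}e_l\|^2 .$$
By exchangeability, the conditional mean of the right side is unchanged if $e_l$ is replaced by any other $e_i$. Average over $i$, and then use $\|\bar C_Z^{-1}\|\le1$ and the second part of Lemma A.1:
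$$\mathbb E_0[q_M/\bar v^2]\le\frac1l\,\mathbb E_0\big(\|D\bar Z^\top\|_F^2+\|Y\|_F^2\big)=\|D\|_F^2+(l+1)\|V_0\|_F^2 .$$
Given the context, $q_M$ is a sum of squares of linear forms in $x$. The first part of Lemma A.1 removes the weight $\bar v^2$, and $l+1\le3M$. Hence
$$Q_M\lesssim(1+S)^2\big(\mathbb E\|D\|_F^2+M\,\mathbb E\|V_0\|_F^2\big).$$
Substituting (15) and (17) proves (12). ∎

## D The Lower Bound

*Proof of Theorem 5.2.* Let $J$ index the $m$ given eigenvalues. Note that $m\lambda\le\rho/c_1$.

**A packing.** Consider symmetric matrices supported on $J\times J$ with zero diagonal and entries $\pm1$ off the diagonal. They have $p=m(m-1)/2$ free signs. At least half of them have operator norm at most $c_2\sqrt m$, for an absolute constant $c_2$ (Vershynin, 2018, Section 4.4).

By Hoeffding's inequality, a Hamming ball of radius $p/4$ contains at most a fraction $e^{-p/8}$ of all sign patterns. Greedy selection thus gives a family $\mathcal W$ with
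$$|\mathcal W|\ge\tfrac12e^{p/8},\qquad\|W\|\le c_2\sqrt m,\qquad\|W-W'\|_F^2\ge2p\quad(W\ne W').$$
Set
$$\Sigma_W=\tfrac34I+\delta W,\qquad\delta^2=c_3\min\Big\{\frac1m,\frac1{TN^2\lambda^2}\Big\}.$$
For a small absolute constant $c_3$, we have $I/2\preceq\Sigma_W\preceq I$.

**Information.** Draw $W$ uniformly from $\mathcal W$. Let $\mathcal D$ consist of the pretraining data together with the task vector $\beta$ of the inference prompt.

For covariance matrices with $K_1\succeq K_0/2$, the inequality $u-\log(1+u)\le u^2$ for $u\ge-1/2$ gives
$$\mathrm{KL}\big(\mathcal N(0,K_1)\,\|\,\mathcal N(0,K_0)\big)\le\|K_0^{-1/2}(K_1-K_0)K_0^{-1/2}\|_F^2 .$$
We compare $\Sigma_W$ with $\frac34I$. Since $\operatorname{tr}(HW)=0$, Lemma A.1 shows that each pretraining prompt contributes at most
$$\delta^2\,\mathbb E\|\bar XW\bar X^\top\|_F^2\le6\delta^2N^2\lambda^2m^2$$
to the divergence. The vector $\beta$ contributes at most $2\delta^2m^2$. So the mutual information between $W$ and $\mathcal D$ is at most $8c_3m^2$.

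Let $W'$ be a fresh draw from the posterior of $W$ given $\mathcal D$. For $c_3$ small and $m_0$ large, Fano's inequality gives $\mathbb P(W'\ne W)\ge1/2$.

**Reduction to coefficients.** The covariates $(X,x)$ and the noise vector $\epsilon$ of the inference prompt are independent of $(W,W',\mathcal D)$. The learner's prediction is a function of $(\mathcal D,X,x,\epsilon)$ and its own randomness. It therefore has the same mean squared distance to $f_M(\Sigma_W)$ as to $f_M(\Sigma_{W'})$.

Writing $f_M(\Sigma_W)=\mathbf a_W^\top(X\beta+\epsilon)$, we get
$$\mathbb E\big(\hat y-f_M(\Sigma_W)\big)^2\ge\tfrac14\,\mathbb E\big(f_M(\Sigma_W)-f_M(\Sigma_{W'})\big)^2\ge\tfrac14\,\mathbb E\|\mathbf a_W-\mathbf a_{W'}\|^2. \tag{18}$$
The last step keeps only the contribution of $\epsilon$.

**Separation.** Fix $W\ne W'$ and let $U=\delta(W-W')$. Put $C_W=I+X\Sigma_WX^\top$ and $B'=(I+X^\top X\Sigma_{W'})^{-1}$. By (9),
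$$\mathbf a_W-\mathbf a_{W'}=C_W^{-1}XUB'x .$$
Integrating over $x$ and keeping only its coordinates in $J$ gives
$$\mathbb E_x\|\mathbf a_W-\mathbf a_{W'}\|^2\ge c_1\lambda\,\|C_W^{-1}X_JU_{JJ}B'_{JJ}\|_F^2 .$$
Let $K=I+\frac34X_{J^c}X_{J^c}^\top$ and $w=1+\|X_J\|^2$. Since $\Sigma_{W'}$ is block diagonal, the Woodbury formula gives
$$B'_{JJ}=\big(I+X_J^\top K^{-1}X_J(\Sigma_{W'})_{JJ}\big)^{-1}.$$
Hence $\|(B'_{JJ})^{-1}\|\le w$. Also $\|K^{-1}C_W\|\le w$, so
$$\|C_W^{-1}X_JU_{JJ}B'_{JJ}\|_F^2\ge w^{-4}\|K^{-1}X_JU_{JJ}\|_F^2 .$$

An $M\times m$ standard Gaussian matrix has operator norm $O(\sqrt M+\sqrt m)$ in each fixed $L^k$ (Vershynin, 2018, Section 4.4). As $\lambda(M+m)\lesssim1$, this gives $\|w^4\|_{L^2}\lesssim1$. The matrices $X_J$ and $K$ are independent, so Lemma A.1, applied given $K$, yields
$$\mathbb E\|\mathbf a_W-\mathbf a_{W'}\|^2\gtrsim\lambda^2\|U\|_F^2\,\mathbb E\operatorname{tr}K^{-2}.$$
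Finally, $\mathbb E\operatorname{tr}K\le M(1+\rho)$, and Jensen's inequality gives $\mathbb E\operatorname{tr}K^{-2}\ge M/(1+\rho)^2$.

The right side of (18) is therefore at least a constant times $M\lambda^2\delta^2m^2$, which is the claimed bound. ∎

## E Examples

*Proof of Theorem 5.3.* For the upper bound, take $m=r=\lceil(TN^2)^{1/(2a+1)}\rceil$. The condition on $\bar m$ holds for a constant multiple of $m$, and $\sum_{i>m}\lambda_i^2\lesssim m^{1-2a}$.

For $s>0$, comparison with an integral and the bound $\log(1+u)\le u$ give
$$\sum_j\log\big(1+(s/j)^a\big)\lesssim\min\{s,s^a\}.$$
Since $TN^2/r\le m^{2a}$, we apply this with $s=m^2/i$ and sum over $i$ to get $D_{\rm eff}\lesssim m^2\log(2m)$. As $\kappa\le4$, inequality (4) becomes
$$\mathbb E\Delta_M(\hat\Gamma)\lesssim\log^2(2NT)\,Mm^{1-2a}\asymp\log^2(2NT)\,M^{1/a-1}(M/M_*)^{2-1/a}.$$
For $M>M_*$, use instead $\Delta_M(\hat\Gamma)\le8\mathcal B_M\lesssim M^{1/a-1}$ from Proposition 3.1.

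For the lower bound, take $m=\lceil\max\{m_0,M^{1/a},M_*^{1/a}\}\rceil$. Apply Theorem 5.2 to the indices $m<i\le2m$, with $\lambda=m^{-a}$ and $c_1=2^{-a}$. Since $m^{2a+1}\ge TN^2$, the resulting bound is
$$Mm^{1-2a}\asymp M^{1/a-1}\varepsilon_M .$$
The estimate of $\mathcal B_M$ follows from $k_M\asymp M^{1/a}$. ∎

*Proof of Corollary 5.4.*

**The uniform spectrum.** In (4), take $m=\bar m=d$ and $r=1$. The tail vanishes and $D_{\rm eff}=d^2\log(1+TN^2/d^2)$. For the lower bound, use Theorem 5.2 with $m=d$ and $\lambda=1/d$.

**The exponential spectrum.** In (4), take $m=\lceil\log_2(2NT)\rceil$, $\bar m=m+1$ and $r=1$. The tail is at most $1/(TN^2)$, and $D_{\rm eff}\lesssim\log^3(2NT)$. For the lower bound, take $\lambda=1/(N\sqrt T)$ and the $m_0$ largest eigenvalues not exceeding $\lambda$.

**Plain SGD.** Let $k=N^{1/a}$, so that $k_N\lesssim k$. Take
$$m=\big\lceil k(T/k)^{1/(4a-1)}\big\rceil,\qquad \bar m\asymp m,\qquad r=2k\sqrt{T/m}.$$
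Then $r\ge1$, because $m\le2T$. Moreover,
$$\frac{r\bar m+D_{\rm eff}}{TN^2}\lesssim\frac k{N^2}\sqrt{\frac mT}\asymp m^{1-2a}.$$
The upper bound argument for Theorem 5.3 now applies with $m^a$ in place of $M_*$.

**Arbitrary priors.** Repeat the upper bound argument for Theorem 5.3 with $\kappa=(N+1)\nu$. The lower bound persists because the class of priors has grown. ∎
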